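# Sharp Stability of the Scalar Representation of Time-Frequency Shift Equivariant Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda$ be a subgroup of $\mathbb Z_N\times\mathbb Z_N$ with redundancy $R=|\Lambda|/N\ge1$. Lee showed that a $\Lambda$-equivariant map $F:\mathbb C^N\to\mathbb C^N$ is determined by one scalar function $\langle F(\cdot),v\rangle$, provided that the time-frequency shifts of the window $v$ by $\Lambda$ span $\mathbb C^N$. We determine how stable this representation can be in the uniform norm on the unit ball. As $R\to\infty$, the smallest stability constant of a unit window is $(1+o(1))\sqrt{N/\log R}$, uniformly in $N$ and $\Lambda$. The smallest error amplification of any reconstruction method is $(1+o(1))\sqrt{2N/\log R}$, whereas the dual frame formula always amplifies some errors by at least $\frac12\sqrt{\pi N}$. For the full group, the best window with at most $m$ nonzero entries has a stability constant of order $\sqrt{N/\min\{\sqrt m,\log N\}}$. The main step is a probabilistic construction of a single-window Gabor system whose absolutely convex hull has asymptotically the largest inradius among all families of equally many unit vectors.

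**Keywords:** equivariance; time-frequency shifts; Gabor frames; optimal recovery; neural networks

**MSC:** 42C15; 68T07; 52A27

## 1. Introduction

Neural networks that respect a group of symmetries are now a standard tool in machine learning [1], and their approximation theory is well developed. Yarotsky [2] and Ravanbakhsh [3] proved universality theorems for equivariant networks. More recently, Pacini et al. [4] studied the role of depth, and Siegel et al. [5] obtained approximation rates. A recurring device is to approximate one scalar component of an equivariant map and to recover the other components from the symmetry. The error grows in this last step, and we ask by how much.

We study this question in the setting of Lee [6]. Let $N\ge2$ and $\omega=e^{2\pi i/N}$. Define $(Tx)_j=x_{j-1}$, $(Mx)_j=\omega^jx_j$ and $\pi(k,\ell)=M^\ell T^k$ on $\mathbb C^N$, with indices taken modulo $N$. Given a subgroup $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$, a possibly nonlinear map $F:\mathbb C^N\to\mathbb C^N$ is *$\Lambda$-equivariant* if it commutes with $\pi(\lambda)$ for all $\lambda\in\Lambda$. For a unit vector $v$, called the *window*, put $F_v(x)=\langle F(x),v\rangle$. The function $g=F_v$ is *phase homogeneous*, meaning that $g(\omega^{k\ell'}x)=\omega^{k\ell'}g(x)$ for all $(k,\ell),(k',\ell')\in\Lambda$.

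Theorem 1 of [6] states that $F\mapsto F_v$ is injective if the Gabor system $\{\pi(\lambda)v\}_{\lambda\in\Lambda}$ spans $\mathbb C^N$. It also states that $F=\Phi_u(F_v)$ for every dual frame $\{\pi(\lambda)u\}_{\lambda\in\Lambda}$, where

$$\Phi_u(g)(x)=\sum_{(k,\ell)\in\Lambda}\omega^{-k\ell}\,g(\pi(-k,-\ell)x)\,\pi(k,\ell)u.\tag{1}$$

We attach a constant to each of these two statements. Let $\|\cdot\|$ be the Euclidean norm, $B$ the closed unit ball of $\mathbb C^N$, and $\|F\|_B=\sup_{x\in B}\|F(x)\|$. The *stability constant* is

$$\kappa(\Lambda,v)=\sup\{\|F\|_B:\ \|F_v\|_B\le1\},$$

where $F$ ranges over the continuous $\Lambda$-equivariant maps. These maps form a vector space, so $\kappa(\Lambda,v)$ is the best constant in the estimate $\|F-H\|_B\le\kappa\|F_v-H_v\|_B$.

A *reconstruction method* is any rule $\Phi$ that assigns a map $\Phi(g):B\to\mathbb C^N$ to each continuous phase homogeneous function $g$. With $F$ and $g$ ranging over the classes just described, put

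$$\operatorname{err}(\Phi)=\sup\{\|\Phi(g)-F\|_B:\ \|g-F_v\|_B\le1\},\qquad \rho(\Lambda,v)=\inf_\Phi\operatorname{err}(\Phi).$$

We write $\kappa(\Lambda)$ and $\rho(\Lambda)$ for the infima over all unit windows, and $R=|\Lambda|/N$ for the *redundancy*. If $R<1$, no Gabor system over $\Lambda$ spans $\mathbb C^N$. If $R\ge1$, the frame inequality for a tight frame gives $\kappa(\Lambda)\le\sqrt N$, however large $R$ is. Our first result determines how much redundancy can improve this bound. Logarithms are natural, and $\asymp$ denotes equality up to absolute constant factors.

**Theorem 1** (see Theorem 4 below). *For every subgroup $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$ with $R\ge1$, we have $\kappa(\Lambda)\asymp\sqrt{N/\log(2R)}$. As $R\to\infty$, uniformly in $N$ and $\Lambda$,*

$$\kappa(\Lambda)=(1+o(1))\sqrt{\frac N{\log R}}.$$

By Proposition 1 below, the last formula is equivalent to

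$$\max_{\|v\|=1}\ \min_{\|y\|=1}\ \max_{\lambda\in\Lambda}|\langle y,\pi(\lambda)v\rangle|^2=(1+o(1))\frac{\log R}{N}.\tag{2}$$

Thus, for a suitable window, *every* signal has a Gabor coefficient that exceeds the level $\|y\|/\sqrt N$ by a factor of about $\sqrt{\log R}$.

The linear formula (1) cannot exploit this gain, but a nonlinear method can.

**Theorem 2** (see Proposition 2 and Theorem 4 below). *For every unit window $v$ whose Gabor system spans $\mathbb C^N$ and every dual window $u$, we have $\operatorname{err}(\Phi_u)\ge\frac12\sqrt{\pi N}$. On the other hand, as $R\to\infty$, uniformly in $N$ and $\Lambda$,*

$$\rho(\Lambda)=(1+o(1))\sqrt{\frac{2N}{\log R}}.$$

For maps with a given uniform bound and a given error level, this asymptotic amplification can be achieved by appending one hidden layer to a scalar neural network (Corollary 1). Our last result gives the number of nonzero entries that a good window needs.

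**Theorem 3** (see Theorem 5 below). *Let $\Lambda=\mathbb Z_N\times\mathbb Z_N$ and $m\ge1$. The infimum of $\kappa(\Lambda,v)$ over unit windows with at most $m$ nonzero entries is*

$$\asymp\sqrt{\frac N{\min\{\sqrt m,\log N\}}}.$$

In particular, on the order of $\log^2N$ nonzero entries are necessary and sufficient for the optimal order of stability.

The number $1/\kappa(\Lambda,v)$ is the inradius of the absolutely convex hull of the Gabor system, so the closest earlier work belongs to convex geometry. Bárány and Füredi [7], Carl and Pajor [8], and Gluskin [9] showed that the inradius for any $RN$ unit vectors is $O(\sqrt{\log(2R)/N})$. The order of the lower bound in Theorem 1 is therefore classical, and our proof of the lower bounds adapts Gluskin's Gaussian method. Gluskin also showed that independent Gaussian vectors attain this order. Litvak et al. [10] and Guédon et al. [11] treated far more general independent vectors, and Kochol [12] gave a construction from nets in coordinate blocks of logarithmic dimension. Green [13] determined the order of the largest inradius of an orbit when the finite group is also free to vary.

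In our problem the group is prescribed, and one window must generate all $RN$ vectors. Gabor systems are known to have restricted isometry properties for random windows [14,15], but we know of no published upper bound on $\kappa(\Lambda)$ of smaller order than $\sqrt N$. Our main contribution is a window that attains the optimal order, with the optimal constant, for every subgroup of large redundancy.

### Organization of the Paper

In Section 2, we express the stability constant in terms of Gabor coefficients and prove the lower bounds in Theorems 1 and 2. Section 3 starts with a uniform lower bound for trigonometric polynomials with few random frequencies. We use it to construct the windows and complete the proofs of Theorems 1 and 2, and then turn to neural networks and to Theorem 3. Section 4 discusses the results. An auxiliary central limit lemma is proved in Appendix A.

## 2. Stability of the Scalar Representation

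### 2.1. Time-Frequency Shifts and Gabor Systems

We write $e(\theta)=e^{2\pi i\theta}$ and $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. Inner products are linear in the first argument. A standard complex Gaussian vector has independent, circularly symmetric entries of second moment one.

Let $G$ be the group generated by the operators $\pi(\lambda)$, $\lambda\in\Lambda$. Since

$$\pi(k,\ell)\pi(k',\ell')=\omega^{-k\ell'}\pi(k+k',\ell+\ell'),$$

every element of $G$ has the form $\omega^s\pi(\lambda)$ with $\lambda\in\Lambda$. Hence $G$ is finite. It contains all scalars $\omega^{k\ell'}$ that occur in the definition of phase homogeneity.

Let $U_vy=(\langle y,\pi(\lambda)v\rangle)_{\lambda\in\Lambda}$. Every $\Lambda$-equivariant map satisfies

$$U_vF(x)=\big(F_v(\pi(\lambda)^{-1}x)\big)_{\lambda\in\Lambda}.\tag{3}$$

The first coordinates of the elements of $\Lambda$ form a subgroup $a\mathbb Z_N$, where $a$ is a positive divisor of $N$. Let $P=|\Lambda\cap(\{0\}\times\mathbb Z_N)|$. Then $|\Lambda|=PN/a$, so $P=aR$. For each integer $k$, the set

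$$\Theta_k=\{-\ell/N \bmod 1:\ (ak,\ell)\in\Lambda\}$$

consists of $P$ equally spaced points of $\mathbb R/\mathbb Z$. Moreover,

$$|\langle y,\pi(ak,\ell)v\rangle|=\Big|\sum_{\nu=0}^{N-1}y_{ak+\nu}\,\overline{v_\nu}\,e(\nu\theta)\Big|,\qquad\theta=-\ell/N.\tag{4}$$

Let $w=a^{-1/2}\mathbf 1_{\{0,\dots,a-1\}}$. If $R\ge1$, then $a\le P$. Applying Parseval's identity on each $\Theta_k$ and summing over $0\le k<N/a$, we obtain

$$\|U_wy\|^2=R\|y\|^2.\tag{5}$$

### 2.2. The Stability Constant and Linear Reconstruction

We first construct test maps. Choose $x_0\in B$ outside the finitely many proper subspaces fixed by the nonidentity elements of $G$. Then choose a continuous function $\phi:\mathbb C^N\to[0,1]$ with $\phi(x_0)=1$ such that the functions $\phi\circ\gamma^{-1}$, $\gamma\in G$, have disjoint supports.

Call $b:G\to\mathbb C$ *homogeneous* if $b(\zeta\gamma)=\zeta b(\gamma)$ for all $\gamma\in G$ and all scalars $\zeta\in G$. For such a function $b$ and for $y\in\mathbb C^N$, define

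$$F^y(x)=\sum_{\gamma\in G}\phi(\gamma^{-1}x)\,\gamma y,\qquad g^b(x)=\sum_{\gamma\in G}\phi(\gamma^{-1}x)\,b(\gamma).$$

A change of summation variable shows that $F^y$ is $\Lambda$-equivariant and $g^b$ is phase homogeneous. Since the supports are disjoint,

$$F^y(x_0)=y,\qquad g^b(\gamma x_0)=b(\gamma),\qquad\|g^b-(F^y)_v\|_B=\max_{\gamma\in G}|b(\gamma)-\langle\gamma y,v\rangle|.\tag{6}$$

We also need a consequence of Jung's theorem [16]: a subset of a Euclidean space with diameter at most $D$ lies in a closed ball of radius $D/\sqrt2$. Reconstruction by the center of such a ball is a standard idea in optimal recovery [17].

**Proposition 1.** *For every subgroup $\Lambda$ and every unit window $v$,*

$$\kappa(\Lambda,v)=\sup\{\|y\|:\ \|U_vy\|_\infty\le1\}\qquad\text{and}\qquad\rho(\Lambda,v)\le\sqrt2\,\kappa(\Lambda,v).$$

**Proof.** If $\|F_v\|_B\le1$ and $x\in B$, then $\|U_vF(x)\|_\infty\le1$ by (3). Conversely, (6) with $b=0$ gives $\|(F^y)_v\|_B=\|U_vy\|_\infty$ and $\|F^y\|_B\ge\|y\|$. This proves the identity.

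For the inequality, assume that $\kappa=\kappa(\Lambda,v)$ is finite. Given $g$ and $x\in B$, the set

$$\{y:\ |\langle y,\pi(\lambda)v\rangle-g(\pi(\lambda)^{-1}x)|\le1\text{ for all }\lambda\in\Lambda\}$$

has diameter at most $2\kappa$. Let $\Phi(g)(x)$ be the center of a ball of radius $\sqrt2\kappa$ that contains it. By (3), the set contains $F(x)$ whenever $\|g-F_v\|_B\le1$. Hence $\operatorname{err}(\Phi)\le\sqrt2\kappa$. $\square$

**Proposition 2.** *Let $R\ge1$.*

*(i) We have $\kappa(\Lambda)\le\kappa(\Lambda,w)\le\sqrt N$, with equality throughout if $R=1$.*

*(ii) If $\|v\|=1$ and $\{\pi(\lambda)u\}_{\lambda\in\Lambda}$ is a dual frame of $\{\pi(\lambda)v\}_{\lambda\in\Lambda}$, then $\operatorname{err}(\Phi_u)\ge\frac12\sqrt{\pi N}$.*

**Proof.** (i) The vector $U_wy$ has $RN$ entries, so (5) gives $\|U_wy\|_\infty^2\ge\|y\|^2/N$.

Now let $R=1$ and $\kappa(\Lambda,v)<\infty$. Then the vectors $\pi(\lambda)v$ form a basis of unit vectors, and its biorthogonal vectors $u_\lambda$ have norm at least one. Every sum $y=\sum_\lambda\pm u_\lambda$ satisfies $\|U_vy\|_\infty=1$. The mean of $\|y\|^2$ over all signs is at least $N$, so $\kappa(\Lambda,v)\ge\sqrt N$.

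(ii) Fix a unit vector $y$, and take $F=0$ and $b(\gamma)=\operatorname{sgn}\langle\gamma y,u\rangle$. Then $\|g^b\|_B\le1$. Since $\pi(k,\ell)^{-1}=\omega^{-k\ell}\pi(-k,-\ell)$, formulas (1) and (6) give

$$\operatorname{err}(\Phi_u)\ge|\langle\Phi_u(g^b)(x_0),y\rangle|=\sum_{\lambda\in\Lambda}|\langle y,\pi(\lambda)u\rangle|.$$

We average over $y=\xi/\|\xi\|$, where $\xi$ is a standard complex Gaussian vector. The variables $y$ and $\|\xi\|$ are independent, $\mathbb E|\xi_0|=\sqrt\pi/2$, and $\mathbb E\|\xi\|\le\sqrt N$. Therefore

$$\operatorname{err}(\Phi_u)\ge|\Lambda|\,\|u\|\,\frac{\sqrt\pi}{2\sqrt N}.$$

Taking traces in $U_u^*U_v=\mathrm{Id}$ gives $|\Lambda|\langle u,v\rangle=N$. Hence $|\Lambda|\,\|u\|\ge N$, and (ii) follows. $\square$

**Remark 1.** The approximation argument in [6] concerns the subgroups generated by $(1,s)$ and uses the window $(1,0,\dots,0)$. For these subgroups $R=a=1$, so that window is optimal by Proposition 2(i).

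### 2.3. A Lower Bound for All Reconstruction Methods

We use Royen's Gaussian correlation inequality [18] in the following form: if $\mu$ is a centered Gaussian measure on a finite-dimensional real space and $C_1,\dots,C_J$ are closed, convex and symmetric about the origin, then $\mu(\bigcap_jC_j)\ge\prod_j\mu(C_j)$.

**Proposition 3.** *Let $R\ge1$, $0<\eta<1$, and let $d\ge2$ be an integer. Every unit window $v$ satisfies*

$$\rho(\Lambda,v)^2\ge\frac{2(1-\eta)^2(1-1/d)\,N}{\log(8\eta^{-d-2}R)}.$$

**Proof.** Put $t=(1-\eta)^{-1}\log(8\eta^{-d-2}R)$. Let $y_1,\dots,y_d$ be independent standard complex Gaussian vectors in $\mathbb C^N$, and let $y_*$ be their arithmetic mean.

For each $\lambda\in\Lambda$, the variable $X_\lambda=\sum_j|\langle y_j,\pi(\lambda)v\rangle|^2$ is a sum of $d$ independent exponential variables of mean one. Thus

$$\mathbb P(X_\lambda>t)\le e^{-(1-\eta)t}\,\mathbb Ee^{(1-\eta)X_\lambda}=\eta^{-d}e^{-(1-\eta)t}=\frac{\eta^2}{8R}.$$

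The sets $\{X_\lambda\le t\}$ are closed, convex and symmetric. Their intersection therefore has probability at least $(1-\eta^2/(8R))^{RN}\ge e^{-\eta^2N/4}$.

The variable $Y=\sum_j\|y_j-y_*\|^2$ is distributed as a sum of $(d-1)N$ independent exponential variables of mean one. Chernoff's bound gives

$$\mathbb P\big(Y\le(1-\eta)(d-1)N\big)\le\big((1-\eta)e^\eta\big)^{(d-1)N}\le e^{-\eta^2N/2}.$$

Hence some outcome has $X_\lambda\le t$ for all $\lambda$ and $Y>(1-\eta)(d-1)N$. After multiplying these vectors by $\sqrt{2/t}$, we have

$$\sum_{j=1}^d|\langle\gamma y_j,v\rangle|^2\le2\quad(\gamma\in G),\qquad\frac1d\sum_{j=1}^d\|y_j-y_*\|^2\ge\frac{2(1-\eta)(1-1/d)N}{t}.\tag{7}$$

For $\gamma\in G$, arrange the numbers $\langle\gamma y_j,v\rangle$ as $z_1,\dots,z_d$ in order of decreasing modulus, and set

$$b(\gamma)=\tfrac12(|z_1|-|z_2|)\operatorname{sgn}z_1.$$

This does not depend on how ties are broken, and $b$ is homogeneous. For every $j$, we have $|z_j-b(\gamma)|\le\frac12(|z_1|+|z_2|)\le1$. By (6), the single function $g^b$ is thus within distance one of all the functions $(F^{y_j})_v$. Every reconstruction method consequently satisfies

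$$\operatorname{err}(\Phi)^2\ge\frac1d\sum_{j=1}^d\|\Phi(g^b)(x_0)-y_j\|^2\ge\frac1d\sum_{j=1}^d\|y_j-y_*\|^2,$$

and (7) completes the proof. $\square$

**Remark 2.** The probabilistic part of this proof applies to any family of $RN$ unit vectors. With $d=2$, the vector $y=(y_1-y_2)/2$ has inner product of modulus at most one with every member of the family, while $\|y\|^2\ge(1-\eta)N/t$. Hence no family of $RN$ unit vectors improves asymptotically on (2).

## 3. Construction of Optimal Windows

By (4), the Gabor coefficients at a fixed time shift are the values of a trigonometric polynomial whose frequencies lie in the support of the window. We will choose this support so that the polynomial is large somewhere whenever its coefficients are spread out. One additional spike in the window will handle signals that are not spread out. This dichotomy is familiar from Rademacher sums [19] and random sign polytopes [10]. As in Kochol's construction [12], the analysis takes place on a few coordinates at a time.

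### 3.1. Trigonometric Polynomials with Few Random Frequencies

We need the following form of the central limit theorem, which is proved in Appendix A.

**Lemma 1.** *Let $t>0$, and put $p=\frac12\mathbb P(Z>t)$, where $Z$ is a real Gaussian variable with mean $0$ and variance $1/2$. For every sufficiently large integer $r$, depending only on $t$, the following holds. Let $I$ be a set of at most $m$ indices, and let $\zeta_j$, $j\in I$, be random variables of modulus one such that*

$$\Big|\mathbb E\prod_{j\in I}\zeta_j^{q_j}\Big|\le m^{-r}\qquad\text{for all }q\in\mathbb Z^I\text{ with }0<\|q\|_1\le r.\tag{8}$$

*If $\beta\in\mathbb C^I$ satisfies $\|\beta\|_\infty\le1/r$ and $1\le\|\beta\|^2\le1+r^{-2}$, then $\mathbb P\big(\operatorname{Re}\sum_j\beta_j\zeta_j>t\big)\ge p$.*

Salem and Zygmund [20] showed that a trigonometric polynomial with random signs typically exceeds its $L^2$ norm by the square root of a logarithm. In the next result the frequencies are random instead, and the conclusion holds for all spread-out coefficient vectors simultaneously.

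**Proposition 4.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$ be prime, $L=\log n$, and $1\le m\le L^{5/2}$. Then there are distinct $s_1,\dots,s_m\in\{1,\dots,n-1\}$ such that*

$$\max_{\ell\in\mathbb Z_n}\operatorname{Re}\sum_{j=1}^m\alpha_j\,e(\ell s_j/n)\ge(1-\varepsilon)\sqrt L\,\|\alpha\|$$

*for every $\alpha\in\mathbb C^m$ with $\|\alpha\|_\infty\le\delta L^{-1/2}\|\alpha\|$.*

**Proof.** Choose $\eta\in(0,1)$ with $(1-\eta)^{1/2}(1+\eta)^{-3/2}>1-\varepsilon$. Since $\log\mathbb P(Z>t)\sim-t^2$, we can fix $t\ge1$ such that the number $p$ in Lemma 1 satisfies $p\ge e^{-(1+\eta)t^2}$. Fix $r\ge2$ as in that lemma with $r^{-2}\le\eta$, and put

$$\delta=\frac1r,\qquad K=\frac{(1-\eta)L}{(1+\eta)t^2}.$$

Then $K\le L$ and $np^K\ge n^\eta$. From now on, $n$ is large in terms of $\varepsilon$.

*Step 1: A selection procedure.* Let $\mathcal A=\{c\in m^{-1}\mathbb Z[i]:|c|\le\delta\}$, so that $|\mathcal A|\le9m^2$. A *list* is an ordered sequence of pairs $(j,\beta_j)$ with distinct indices $j\in\{1,\dots,m\}$, values $\beta_j\in\mathcal A$, and $\sum_j|\beta_j|^2\le K$. There are at most $(9m^3)^k$ lists of length $k$. For a nonempty set $E\subset\mathbb Z_n$, write

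$$\widehat E(\xi)=\frac1{|E|}\sum_{\ell\in E}e(\ell\xi/n).$$

Given $s_1,\dots,s_m\in\mathbb Z_n$, we read a list in order. We maintain a set $E$ of candidates for $\ell$ and an *open block* $I$ of indices, starting with $E=\mathbb Z_n$ and $I=\varnothing$. The next index $j$ is *accepted* if

$$\Big|\widehat E\Big(\sum_{\nu\in I\cup\{j\}}q_\nu s_\nu\Big)\Big|\le m^{-r}\qquad\text{for all }q\in\mathbb Z^{I\cup\{j\}}\text{ with }\|q\|_1\le r\text{ and }q_j\ne0.\tag{9}$$

Otherwise it is *rejected*, and $E$ and $I$ stay unchanged. An accepted index is added to $I$. If this makes $\sum_{\nu\in I}|\beta_\nu|^2\ge1$, we *close* the block: we replace $E$ by

$$\Big\{\ell\in E:\ \operatorname{Re}\sum_{\nu\in I}\beta_\nu\,e(\ell s_\nu/n)>t\Big\}$$

and reset $I$ to $\varnothing$.

The set $E$ does not change while a block is being filled. For $\ell$ uniform in $E$, the variables $\zeta_\nu=e(\ell s_\nu/n)$, $\nu\in I$, therefore satisfy (8): apply (9) to the last accepted index in the support of $q$. At the time of closing, we also have $1\le\sum_{\nu\in I}|\beta_\nu|^2\le1+r^{-2}$. By Lemma 1, closing a block retains at least the proportion $p$ of $E$. At most $K$ blocks are closed, so at all times

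$$|E|\ge np^K\ge n^\eta.\tag{10}$$

*Step 2: Choice of the frequencies.* Let $s_1,\dots,s_m$ be independent and uniform in $\mathbb Z_n$, and fix a list. When the index $j$ is read, condition on the frequencies of all earlier indices in the list. This determines $E$ and $I$, while $s_j$ remains uniform.

Since $n>r$ is prime, each argument of $\widehat E$ in (9) is then uniform in $\mathbb Z_n$. The mean of $|\widehat E|^2$ over $\mathbb Z_n$ is $1/|E|$, and there are at most $(2m+1)^r$ vectors $q$. By Markov's inequality and (10), the conditional probability of rejection is at most

$$(2m+1)^rm^{2r}n^{-\eta}\le n^{-\eta/2}.$$

Put $\tau=L^{-7/8}$. By successive conditioning and a union bound over sets of positions, a fixed list of length $k$ has more than $\tau k$ rejections with probability at most $2^kn^{-\eta\tau k/2}$. The probability that this happens for some list of some length is at most

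$$\sum_{k\ge1}\big(18m^3e^{-\eta L^{1/8}/2}\big)^k=o(1).$$

The probability that two frequencies coincide or that one is zero is at most $m^2/n=o(1)$. We can therefore fix distinct nonzero frequencies such that

$$\text{for every }k\text{, every list of length }k\text{ has at most }\tau k\text{ rejections.}\tag{11}$$

*Step 3: Arbitrary coefficients.* Let $\alpha$ be as in the statement. We may assume that $\|\alpha\|=1$. Round the real and imaginary parts of $\sqrt K\alpha_j$ toward zero to multiples of $1/m$, and call the result $\beta_j$. Then $\beta_j\in\mathcal A$, and

$$\|\beta-\sqrt K\alpha\|_1\le\sqrt2,\qquad K-2\le\|\beta\|^2\le K.$$

List all $m$ pairs $(j,\beta_j)$ in order of decreasing modulus, and run the procedure. Denote the ordered moduli by $c_1\ge\dots\ge c_m$, and put $c_{m+1}=0$. Every initial segment is itself a list, so by (11) there are at most $\tau k$ rejections among the first $k$ indices. Summation by parts gives

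$$\sum_{j\text{ rejected}}|\beta_j|\le\sum_{k=1}^m\tau k\,(c_k-c_{k+1})=\tau\|\beta\|_1\le\tau\sqrt{mK}\le L^{7/8}.\tag{12}$$

Let $J$ be the number of closed blocks. Each contributes at most $1+\eta$ to $\|\beta\|^2$. The final open block contributes less than $1$, and the rejected indices contribute at most $L^{7/8}$. Hence

$$J\ge\frac{K-3-L^{7/8}}{1+\eta}.$$

For the final $E$ and $I$, condition (9) gives $|\widehat E(s_j)|\le m^{-r}$ for all $j\in I$. Averaging over $E$, we find $\ell\in E$ with $\operatorname{Re}\sum_{j\in I}\beta_je(\ell s_j/n)\ge-1$. At this $\ell$, every closed block contributes more than $t$ to the real part. Together with (12), this yields

$$\sqrt K\,\operatorname{Re}\sum_{j=1}^m\alpha_j\,e(\ell s_j/n)\ge tJ-1-L^{7/8}-\sqrt2\ge(1-o(1))\frac{tK}{1+\eta},$$

where the $o(1)$ term does not depend on $m$ or $\alpha$. Since $t\sqrt K/(1+\eta)=(1-\eta)^{1/2}(1+\eta)^{-3/2}\sqrt L$, the result follows from the choice of $\eta$. $\square$

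### 3.2. Windows for an Arbitrary Subgroup

We use Bernstein's inequality in the following form. If $f$ is a polynomial in $e(\theta)$ of degree at most $D$, then $\|f'\|_\infty\le2\pi D\|f\|_\infty$. Hence, if $|f|$ attains its maximum at $\theta_1$,

$$|f(\theta)|\ge(1-2\pi D|\theta-\theta_1|)\,\|f\|_\infty.\tag{13}$$

Recall the numbers $a$ and $P=aR$ and the vector $w$ from Section 2.1.

**Proposition 5.** *Let $\varepsilon\in(0,1)$ and $Q=\lceil4/\varepsilon\rceil$. There are $n_1$ and $C_1$, depending only on $\varepsilon$, with the following property. If $n\ge n_1$ is prime and $R\ge Q^2n$, then some unit window $v$ with at most $C_1a\log^2n$ nonzero entries satisfies*

$$\kappa(\Lambda,v)\le(1-\varepsilon)^{-4}\sqrt{\frac N{\log n}}.$$

**Proof.** Take $\delta$ from Proposition 4, and put $L=\log n$ and $m=\lceil L^2/(\varepsilon\delta)^2\rceil$. For large $n$ we have $m\le L^{5/2}$, so that proposition supplies $s_1,\dots,s_m$. Set $s_0=0$ and

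$$v=\sum_{j=0}^mh_j\,T^{aQs_j}w,\qquad h_0=\varepsilon,\qquad h_1=\dots=h_m=\sqrt{\frac{1-\varepsilon^2}m}.\tag{14}$$

The summands have disjoint supports in $\{0,\dots,aQn-1\}$, and $aQn\le P/Q\le N$. Thus $v$ is a unit vector with $a(m+1)$ nonzero entries. By Proposition 1, it suffices to show that $\|U_vy\|_\infty\ge(1-\varepsilon)^4\sqrt L$ whenever $\|y\|^2=N$.

For $k\in\mathbb Z$, define

$$f_k(\theta)=a^{-1/2}\sum_{\nu=0}^{a-1}y_{ak+\nu}\,e(\nu\theta),\qquad H_k(\theta,\psi)=\sum_{j=0}^mh_j\,f_{k+Qs_j}(\theta)\,e(s_j\psi).$$

The sequence $(f_k)$ has period $N/a$, and

$$\int_0^1\frac aN\sum_{k=0}^{N/a-1}|f_k(\theta)|^2\,d\theta=\frac{\|y\|^2}N=1.$$

We can therefore fix $\theta_0$ such that the numbers $z_k=f_k(\theta_0)$ have mean square at least one over a period. We claim that

$$\|H_k\|_\infty\ge(1-\varepsilon)^2\sqrt L\qquad\text{for some }k.\tag{15}$$

If $|z_k|\ge\sqrt L/\varepsilon$ for some $k$, the claim follows from $\int_0^1H_k(\theta_0,\psi)\,d\psi=\varepsilon z_k$.

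Otherwise, all $|z_k|$ are smaller than $\sqrt L/\varepsilon$. Averaging over a period, we find $k$ with $m^{-1}\sum_{j=1}^m|z_{k+Qs_j}|^2\ge1$. Choose $\zeta$ of modulus one with $\zeta z_k\ge0$, and put $\alpha_j=\zeta z_{k+Qs_j}/\sqrt m$ for $1\le j\le m$. Then

$$\|\alpha\|\ge1,\qquad\|\alpha\|_\infty\le\frac{\sqrt L}{\varepsilon\sqrt m}\le\frac\delta{\sqrt L}.$$

Proposition 4 gives $\ell$ such that

$$\operatorname{Re}\big(\zeta H_k(\theta_0,\ell/n)\big)\ge\varepsilon\zeta z_k+\sqrt{1-\varepsilon^2}\,(1-\varepsilon)\sqrt L\ge(1-\varepsilon)^2\sqrt L.$$

This proves (15).

Fix $k$ as in (15), and let $|H_k|$ attain its maximum at $(\theta_1,\psi_1)$. There is $\theta_2$ with $aQ\theta_2\equiv\psi_1\pmod1$ and $|\theta_2-\theta_1|\le1/(2aQ)$. The polynomial $H_k(\cdot,\psi_1)$ has degree less than $a$, and $\pi/Q<\varepsilon$. By (13),

$$|H_k(\theta_2,aQ\theta_2)|\ge(1-\varepsilon)^3\sqrt L.$$

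By (14), we have

$$H_k(\theta,aQ\theta)=\sum_{\nu=0}^{aQn-1}y_{ak+\nu}\,v_\nu\,e(\nu\theta).$$

This polynomial has degree less than $P/Q$, and every point of $\mathbb R/\mathbb Z$ lies within $1/(2P)$ of $\Theta_k$. A second application of (13) shows that its modulus is at least $(1-\varepsilon)^4\sqrt L$ at some point of $\Theta_k$. Since $v$ is real, (4) identifies this value as the modulus of an entry of $U_vy$. $\square$

### 3.3. The Optimal Constants and Neural Networks

We can now complete the proofs of Theorems 1 and 2.

**Theorem 4.** *For every subgroup $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$ with $R\ge1$,*

$$\kappa(\Lambda)\asymp\rho(\Lambda)\asymp\sqrt{N/\log(2R)}.$$

*As $R\to\infty$, uniformly in $N$ and $\Lambda$,*

$$\kappa(\Lambda)=(1+o(1))\sqrt{\frac N{\log R}},\qquad\rho(\Lambda)=(1+o(1))\sqrt{\frac{2N}{\log R}}.$$

**Proof.** Fix $\varepsilon,\eta\in(0,1)$ and $d\ge2$. For large $R$, Bertrand's postulate gives a prime $n\ge n_1$ between $R/(2Q^2)$ and $R/Q^2$. Propositions 3, 1 and 5 yield

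$$\frac{2(1-\eta)^2(1-1/d)N}{\log(8\eta^{-d-2}R)}\le\rho(\Lambda)^2\le2\kappa(\Lambda)^2\le\frac{2(1-\varepsilon)^{-8}N}{\log(R/(2Q^2))}.$$

Multiply by $(\log R)/N$ and let $R\to\infty$. Then let $\varepsilon,\eta\to0$ and $d\to\infty$. This proves both asymptotic formulas.

The first two inequalities hold for all $R\ge1$. With $d=2$ and $\eta=1/2$, they give $2\kappa(\Lambda)^2\ge\rho(\Lambda)^2\ge N/(4\log(128R))$. Upper bounds of the same order follow from the asymptotic formulas when $R$ exceeds an absolute constant, and from Propositions 1 and 2(i) otherwise. $\square$

The optimal reconstruction can be carried out approximately by a neural network. As in [6], we call $\sigma:\mathbb C\to\mathbb C$ *shallow universal* if $\sigma$-networks with one hidden layer approximate all continuous functions uniformly on compact sets, in every input dimension. Voigtlaender [21] characterized these activation functions.

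**Corollary 1.** *Let $\sigma$ be shallow universal, let $\kappa=\kappa(\Lambda,v)<\infty$, and let $A,\varepsilon,\eta>0$. There is a shallow $\sigma$-network $D:\mathbb C^\Lambda\to\mathbb C^N$ with the following property. If $F$ is continuous and $\Lambda$-equivariant with $\|F\|_B\le A$, and $g:\mathbb C^N\to\mathbb C$ satisfies $\|g-F_v\|_B\le\varepsilon$, then*

$$\Psi(x)=\frac1{|G|}\sum_{\gamma\in G}\gamma\,D\Big(\big(g(\pi(\lambda)^{-1}\gamma^{-1}x)\big)_{\lambda\in\Lambda}\Big)$$

*is $\Lambda$-equivariant and satisfies $\|\Psi-F\|_B\le(\sqrt2+\eta)\kappa\varepsilon$. If $g$ is a shallow $\sigma$-network, then $\Psi$ is a $\sigma$-network with two hidden layers.*

**Proof.** The set $X=\{U_vy+\xi:\|y\|\le A,\ \|\xi\|_\infty\le\varepsilon\}$ is compact. Cover it by finitely many open $\ell^\infty$ balls of radius $\eta\varepsilon/4$ with centers $b_j$. Choose nonnegative continuous functions $\chi_j$, supported in these balls, whose sum is one on $X$.

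By Proposition 1 and Jung's theorem, the set $\{y:\|U_vy-b_j\|_\infty\le(1+\eta/4)\varepsilon\}$ lies in a ball of radius $(\sqrt2+\eta/2)\kappa\varepsilon$, say with center $c_j$. Put $D_0=\sum_j\chi_jc_j$. By convexity,

$$\|D_0(b)-y\|\le(\sqrt2+\eta/2)\kappa\varepsilon\qquad\text{whenever }\|y\|\le A\text{ and }\|b-U_vy\|_\infty\le\varepsilon.$$

Let $D$ be a shallow network within $\eta\kappa\varepsilon/2$ of $D_0$ on $X$. For $x\in B$, formula (3) shows that each summand of $\Psi(x)$ is within $(\sqrt2+\eta)\kappa\varepsilon$ of $\gamma F(\gamma^{-1}x)=F(x)$. The same then holds for their average. The equivariance of $\Psi$ and its number of layers follow from its definition. $\square$

**Remark 3.** Theorem 4 has two further consequences for Gabor expansions. By duality and Proposition 1, every $y\in\mathbb C^N$ can be written as $\sum_\lambda c_\lambda\pi(\lambda)v$ with $\|c\|_1\le\kappa(\Lambda,v)\|y\|$. Suitable Gabor matrices therefore have the $\ell^1$-quotient property of compressive sensing (see [11]) with an asymptotically optimal constant. Also, each step of matching pursuit [22] multiplies the squared norm of the residual by at most $1-\kappa(\Lambda,v)^{-2}$. For an optimal window, this factor is $1-(1+o(1))(\log R)/N$ as $R\to\infty$, compared with the factor $1-1/N$ obtained from a tight frame bound.

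### 3.4. Windows with Small Support

For the full group we have $a=1$, so the window (14) has $O_\varepsilon(\log^2N)$ nonzero entries. We now show that this order cannot be reduced.

**Theorem 5.** *Let $\Lambda=\mathbb Z_N\times\mathbb Z_N$ and let $m\ge1$ be an integer. Then*

$$\inf\{\kappa(\Lambda,v):\ \|v\|=1,\ |\operatorname{supp}v|\le m\}\asymp\sqrt{\frac N{\min\{\sqrt m,\log N\}}}.$$

**Proof.** For the upper bound, take $n_1\ge2$, $C_1$ and $Q$ from Proposition 5 with $\varepsilon=1/2$, and put $X=\min\{N/Q^2,\exp\sqrt{m/C_1}\}$. If $X\ge2n_1$, apply that proposition with a prime $n\in[X/2,X]$. The resulting window has at most $m$ nonzero entries, and $\log n\asymp\min\{\sqrt m,\log N\}$. If $X<2n_1$, then $\min\{\sqrt m,\log N\}$ is bounded by an absolute constant, and $w=(1,0,\dots,0)$ suffices by Proposition 2(i).

For the lower bound, in view of Theorem 4, it remains to show that $\kappa(\Lambda,v)^2\ge cN/\sqrt m$ for an absolute constant $c>0$. Increasing $m$ enlarges the class of windows, so we may assume that $m$ exceeds a suitable absolute constant. We construct a sparse signal by the probabilistic deletion method.

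Put $S=\operatorname{supp}v$, $t=m^{1/10}$ and $S_1=\{s:|v_s|>1/t\}$, so that $|S_1|\le m^{1/5}$. Let $A_0$ contain each point of $\mathbb Z_N$ independently with probability $q=m^{-1/2}$, and put

$$W_k=\sum_{s\in S\setminus S_1}|v_s|\,\mathbf 1_{A_0}(k+s),\qquad k\in\mathbb Z_N.$$

We have $q\|v\|_1\le1$, and $e^x\le1+2x$ on $[0,1]$. Hence

$$\mathbb Ee^{tW_k}\le\prod_{s\in S\setminus S_1}(1+2qt|v_s|)\le e^{2t},$$

which gives $\mathbb P(W_k>3)\le e^{-t}$.

Delete from $A_0$ all points of $k+S$ for each $k$ with $W_k>3$. Also delete every point that differs from another point of $A_0$ by an element of $S_1-S_1$. The remaining set $A$ satisfies

$$\mathbb E|A|\ge Nq-Nme^{-t}-Nq^2m^{2/5}\ge Nq/2$$

for large $m$. Fix an outcome with $|A|\ge Nq/2$.

Every translate $k+S_1$ contains at most one point of $A$. Moreover, for every $k$, either $W_k\le3$ or $A$ is disjoint from $k+S$. Therefore

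$$|\langle\mathbf 1_A,\pi(k,\ell)v\rangle|\le\sum_{s\in S}|v_s|\,\mathbf 1_A(k+s)\le4\qquad\text{for all }k,\ell.$$

Proposition 1 now gives $\kappa(\Lambda,v)^2\ge|A|/16\ge N/(32\sqrt m)$. $\square$

## 4. Discussion

We have determined how much accuracy is lost when a time-frequency shift equivariant map is recovered from one scalar component. At redundancy one, the optimal stability constant is exactly $\sqrt N$. Large redundancy improves it by the factor $(1+o(1))\sqrt{\log R}$, whatever the arithmetic structure of the subgroup. The dual frame formula does not achieve this order of improvement for any pair of windows, while reconstruction with one nonlinear hidden layer does.

Several questions remain open. Our windows come from a probabilistic argument, and we have not obtained an explicit construction or a rate for the $o(1)$ terms. Corollary 1 gives no bound on the width of the additional layer. Finally, the windows (14) are strongly correlated with some of their own modulations. For applications to compressive sensing, it would be useful to find a window that has both an optimal stability constant and a restricted isometry property as in [14,15].

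## Appendix A. Proof of Lemma 1

Suppose that the lemma fails for a sequence of integers $r\to\infty$. For each such $r$, choose a counterexample and put $Y_r=\operatorname{Re}\sum_j\beta_j\zeta_j$. Define $Y_r'$ in the same way, with the $\zeta_j$ replaced by independent uniform points of the unit circle.

The summands of $Y_r'$ are independent, centered and bounded by $1/r$, and their total variance is $\|\beta\|^2/2\to1/2$. By the Lindeberg theorem, $Y_r'$ converges to $Z$ in distribution. Hoeffding's inequality gives a subgaussian tail bound that is uniform in $r$, so all moments converge as well.

Fix a positive integer $k$, and let $r>k$. Expand the $k$th power of $Y_r=\frac12\sum_j(\beta_j\zeta_j+\overline{\beta_j}\zeta_j^{-1})$ into monomials $\prod_j\zeta_j^{q_j}$ with $\|q\|_1\le k$. The terms with $q=0$ add up to $\mathbb E(Y_r')^k$. The moduli of the remaining coefficients add up to at most $\|\beta\|_1^k\le m^k$. The assumptions on $\beta$ force $m\ge|I|\ge r^2$, so (8) gives

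$$|\mathbb EY_r^k-\mathbb E(Y_r')^k|\le m^{k-r}\to0.$$

All moments of $Y_r$ thus converge to those of $Z$. Since the Gaussian distribution is determined by its moments, $Y_r$ converges to $Z$ in distribution. In particular, $\mathbb P(Y_r>t)\to2p$, which contradicts $\mathbb P(Y_r>t)<p$. $\square$
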